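# Closed families of positive credal sets that satisfy the graphoid axioms

Claude

*Autonomous unpublished manuscript*

This paper determines which families of imprecise probability models obey the graphoid axioms when irrelevance is epistemic. The models are closed convex credal sets on finite spaces, with positive lower probabilities. A family must be closed under marginalization, conditioning and limits, and must contain some conditionally independent product of any two members that have a common marginal. In such a family five properties are equivalent: symmetry, direct contraction and direct intersection for irrelevance, and contraction and intersection for independence. They hold exactly when, for one constant $k\ge1$, the family consists either of all constant odds-ratio neighbourhoods with ratio $k$ of single distributions, or of all such neighbourhoods of line segments.

**Keywords:** conditional independence, constant odds-ratio model, credal set, epistemic irrelevance, graphoid axioms, imprecise probability

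## 1. Introduction

The aim of this paper is to find out how much imprecision is compatible with the graphoid axioms, when irrelevance and independence are understood in Walley's epistemic sense [15].

The graphoid axioms are the rules that allow independence to be read from a graph [13]. Cozman and Walley [3] showed by examples that symmetry, contraction and intersection can fail for epistemic irrelevance, and that the last two can fail for epistemic independence. They also showed that contraction is restored when certain conditional probabilities are precise. This leaves open whether the failures belong to imprecision itself, or whether they could be avoided in a well-chosen family of imprecise models.

Later work has found ways around the failures. Moral [12] obtained asymmetric graphoid properties for sets of desirable gambles. De Bock and de Cooman [5, 6] proved an asymmetric separation theorem for credal networks without using the missing axioms. Cozman [2] examined what is gained by giving up convexity and requiring independence under every member of a credal set. Here we keep Walley's definition and classify the families of models.

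We consider credal sets on finite spaces in which every outcome has positive lower probability. We ask that a family be closed under marginalization, conditioning and limits, and that two members with a common marginal can be joined, in at least one way, into a conditionally independent member. No parametric form and no particular product rule is assumed.

Our main result, Theorem 3, is that under these assumptions any one of the five properties named in the abstract leaves only two families for each number $k\ge1$. Their members are the constant odds-ratio neighbourhoods of a point or of a line segment. In these families irrelevance obeys every law of stochastic independence for positive distributions, and the Hammersley–Clifford theorem holds. Every other closed family violates all five properties.

The constant odds-ratio model is classical [9; 15, section 2.9]. The closest earlier results concern neighbourhoods of a given distribution. Wasserman [16] singled out this model by its invariance under marginalization and updating, and Seidenfeld and Wasserman [14] by its immunity to dilation among symmetric neighbourhoods. In our theorem neither a central distribution nor a radius is given; the neighbourhood structure is derived from a qualitative axiom.

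## 2. Credal sets and closed families

Throughout, a *credal set* on a finite set $\Omega$ is a non-empty compact convex set of strictly positive probability vectors. It is convenient to ignore normalization, so we write $q\in\mathcal M$ also when $q$ is a positive multiple of a member of $\mathcal M$. Extreme points and limits refer to the normalized sets, and limits are taken in the Hausdorff metric. Inequalities between vectors are coordinatewise, and $[n]=\{1,\dots,n\}$.

If $\pi$ is a partial map from $\Omega$ to $V$, let $(\pi q)(v)=\sum_{\pi(\omega)=v}q(\omega)$. When $\pi$ is onto, $\pi\mathcal M$ is a credal set on $V$, which we call a *minor* of $\mathcal M$. It is obtained by conditioning on the domain of $\pi$ and then marginalizing. Random variables are functions on $\Omega$, so each conditional credal set $\mathcal M(X|z)$ is a minor. The map $\mathcal M\mapsto\pi\mathcal M$ is continuous.

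Variable $Y$ is *epistemically irrelevant* to $X$ given $Z$, written $(Y\text{ IR }X|Z)$, when
$$\mathcal M(X|y,z)=\mathcal M(X|z)\quad\text{for all possible }(y,z),$$
impossible values of $X$ being given probability zero. This is equivalent to equality of the corresponding lower previsions. *Epistemic independence*, written $(X\text{ IN }Y|Z)$, is irrelevance in both directions. A constant $Z$ is omitted. The following elementary facts will be used often.

**Lemma 1.** Suppose that $(Y\text{ IR }X)$ in $\mathcal M$.

1. If $P\in\mathcal M$ and $P(X)$ is an extreme point of $\mathcal M(X)$, then $X$ and $Y$ are stochastically independent under $P$.
2. $\mathcal M(X|Y\in S)=\mathcal M(X)$ for every non-empty set $S$ of possible values of $Y$.

*Proof.* For $P\in\mathcal M$, the distribution $P(X|Y\in S)$ is a mixture, with positive weights, of the distributions $P(X|y)$, $y\in S$. These all lie in $\mathcal M(X)$. This gives part 1 and one inclusion in part 2. By part 1, $\mathcal M(X|Y\in S)$ contains every extreme point of $\mathcal M(X)$. □

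A *closed family* is a collection $\mathbf F$ of credal sets, at least one of them on more than one outcome, with the following properties.

**(F1)** Every minor of a member is a member.

**(F2)** Every credal set that is a limit of members on the same space is a member.

**(F3)** If members on $\Omega_X\times\Omega_Z$ and $\Omega_Y\times\Omega_Z$ have the same marginal credal set for $Z$, then they are the marginals of some member on $\Omega_X\times\Omega_Y\times\Omega_Z$ in which $(X\text{ IN }Y|Z)$.

When $Z$ is constant, the joint model in (F3) is an *independent product* of the two members.

The family of all credal sets is closed. For (F3), take the convex hull of the distributions $P_1(x,z)P_2(y|z)$, where $P_1$ and $P_2$ range over the two credal sets subject to $P_1(Z)=P_2(Z)$. Constructions of this kind are studied in [4, 7].

## 3. Graphoid properties

We use the terminology of [3]. Because lower probabilities are positive, irrelevance satisfies the direct and reverse forms of redundancy, decomposition and weak union, and also reverse contraction [3, Theorem 1]. The following properties can fail.

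*Symmetry:* $(X\text{ IR }Y|Z)\Rightarrow(Y\text{ IR }X|Z)$.

*Direct contraction:* $(X\text{ IR }Y|Z)$ & $(X\text{ IR }W|(Y,Z))\Rightarrow(X\text{ IR }(W,Y)|Z)$.

*Direct intersection:* if, for each $z$, the possible values of $(W,Y)$ form a product set, then $(X\text{ IR }W|(Y,Z))$ & $(X\text{ IR }Y|(W,Z))\Rightarrow(X\text{ IR }(W,Y)|Z)$.

*Contraction* and *intersection* for independence are obtained by replacing IR with IN. A property *holds in a family* if it holds for all random variables in every member.

We will work with a weaker property.

*Weak composition:* if the possible values of $(W,X,Y)$ form a product set, then
$$(X\text{ IN }W)\ \&\ (X\text{ IN }Y)\ \&\ (X\text{ IN }W|Y)\ \&\ (X\text{ IN }Y|W)\ \Rightarrow\ (X\text{ IR }(W,Y)).$$

Each of the five properties implies weak composition. For the contraction and intersection properties this is immediate. For symmetry, note that the premises give $\mathcal M(X|w,y)=\mathcal M(X|y)=\mathcal M(X)$.

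By Lemma 1, the premises of weak composition are satisfied when

**(T1)** $((W,Y)\text{ IR }X)$, and

**(T2)** the credal sets $\mathcal M(W)$, $\mathcal M(Y)$, $\mathcal M(W|y)$ and $\mathcal M(Y|w)$ are unchanged by conditioning further on $X$.

## 4. Constant odds-ratio neighbourhoods

For $k\ge1$, the *constant odds-ratio neighbourhood* of a credal set $\mathcal K$ is the credal set
$$B_k(\mathcal K)=\{q:\ p\le q\le kp\text{ for some }p\in\mathcal K\}.$$
Let $\mathbf S_k$ be the family of all sets $B_k([P,Q])$, where $[P,Q]$ is the line segment between two strictly positive distributions. Let $\mathbf P_k$ be the subfamily with $P=Q$. Thus $\mathbf P_1$ consists of the precise models.

**Lemma 2.** The map $B_k$ is continuous and injective, and $\pi B_k(\mathcal K)=B_k(\pi\mathcal K)$ for every minor. Consequently $\mathcal K$ and $B_k(\mathcal K)$ satisfy the same irrelevance statements.

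*Proof.* The normalized set $B_k(\mathcal K)$ is the image of $\mathcal K\times[1,k]^\Omega$ under a fixed uniformly continuous map, which gives continuity. A function $f$ has non-negative expectation throughout $B_k(\mathcal K)$ if and only if $f^+-kf^-$ has non-negative expectation throughout $\mathcal K$. As $f\mapsto f^+-kf^-$ is a bijection, $B_k(\mathcal K)$ determines $\mathcal K$. Finally, $\pi$ maps the box $\{q:p\le q\le kp\}$ onto the box $\{q:\pi p\le q\le k\pi p\}$. □

**Theorem 1.** In $B_k([P,Q])$, the statement $(Y\text{ IR }X|Z)$ holds if and only if $X$ and $Y$ are stochastically independent given $Z$ under both $P$ and $Q$. The families $\mathbf P_k$ and $\mathbf S_k$ are closed, and all the graphoid axioms hold in them.

*Proof.* For the first assertion we may take $k=1$, by Lemma 2. Every conditional credal set is then the segment between the corresponding conditionals of $P$ and $Q$. So the condition is sufficient. It is necessary by Lemma 1, because $P(X|z)$ and $Q(X|z)$ are extreme points of $\mathcal M(X|z)$. The graphoid axioms are now inherited from $P$ and $Q$.

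Property (F1) follows from Lemma 2. For (F2), let $B_k([P_j,Q_j])$ converge to a credal set. Along a subsequence $P_j$ and $Q_j$ converge to members of that set, and continuity of $B_k$ applies.

For (F3), suppose that $B_k([P_1,Q_1])$ and $B_k([P_2,Q_2])$ have the same marginal for $Z$. By Lemma 2 so do the segments, and we can label their ends so that $P_1(Z)=P_2(Z)$ and $Q_1(Z)=Q_2(Z)$. Take $P=P_1(x,z)P_2(y|z)$ and $Q=Q_1(x,z)Q_2(y|z)$. □

## 5. Families that contain a precise model

This section treats the case to which the general problem will be reduced. Call a matrix *admissible* if it is non-negative and has no zero row.

**Theorem 2.** A closed family that contains a precise model on at least two outcomes is $\mathbf P_1$, $\mathbf S_1$, or the family of all credal sets.

*Proof.* Let $\mathbf F$ be the family.

*Step 1: if $\mathcal K\in\mathbf F$ and $A$ is admissible, then $A\mathcal K\in\mathbf F$.* By Lemma 1, the only independent product of $\mathcal K$ with a precise model $\{p\}$ is $\{q\times p:q\in\mathcal K\}$. So $\mathbf F$ contains $n$ independent tosses of some precise coin. Conditioning on exactly one head gives the uniform distribution on $[n]$, so the product of $\mathcal K$ with this distribution is in $\mathbf F$. For an integer matrix $A$ and large $n$, $A\mathcal K$ is a minor of that product: send $A(v,\omega)$ copies of $\omega$ to $v$. Scaling and (F2) give the general case.

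*Step 2: if $\mathcal K\in\mathbf F$, some member has $p\times p$ as an extreme point for every extreme point $p$ of $\mathcal K$.* Choose an invertible, strictly positive stochastic matrix $c(z|x)$. By Step 1, $\{q(x)c(z|x):q\in\mathcal K\}$ is in $\mathbf F$. Join two copies of it over $Z$ by (F3), obtaining $\mathcal G(X,X',Z)$. Since $c$ is invertible, the distribution of $Z$ determines $q$. Hence $(X,Z)$ and $(X',Z)$ have the same distribution under each member of $\mathcal G$.

Fix $z$. The distribution $p_z\propto p(x)c(z|x)$ is extreme in $\mathcal G(X|z)$. By Lemma 1, the only member of $\mathcal G(X,X'|z)$ with first marginal $p_z$ is $p_z\times p_z$, which is therefore extreme. Divide by $c(z|x)c(z|x')$, using Step 1.

*Step 3: if some member has distinct extreme points $p_1,\dots,p_m$, then $\mathbf F$ contains the convex hull of any $m$ strictly positive distributions $P_1,\dots,P_m$.* By Step 2, for each power of two $N$ there is a member $\mathcal K_N$ on $\Omega^N$ that contains all the product measures $p_i^N$. Let $A_N$ be the matrix whose column at a sequence in $\Omega^N$ is $P_i$, where $p_i$ is nearest to the empirical distribution of that sequence, ties being broken arbitrarily. Then $A_N\mathcal K_N\subseteq\operatorname{conv}\{P_1,\dots,P_m\}$, and $A_Np_i^N\to P_i$ by the law of large numbers. Apply (F2).

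*Step 4.* If no member has more than two extreme points, Step 3 shows that $\mathbf F$ is $\mathbf P_1$ or $\mathbf S_1$. Otherwise let some member have at least $m\ge3$ extreme points.

Take $Z$ binary. Choose positive distributions $P_1,\dots,P_m$ for $(X,Z)$ with linearly independent $X$-marginals and with distinct values $t_i=P_i(Z=1)$ in $[1/4,3/4]$, where $t_1=1/4$ and $t_2=3/4$. Make a second such choice for $(Y,Z)$, with third value $t_3'\notin\{t_1,\dots,t_m\}$. The two convex hulls are in $\mathbf F$ and have the same marginal for $Z$, so they can be joined.

Every extreme point of a marginal is the image of an extreme point of the joint set. The joint set therefore has extreme points with $m+1$ different probabilities for $Z=1$. By induction and Step 3, $\mathbf F$ contains every credal set with finitely many extreme points, and by (F2) it contains all credal sets. □

## 6. Families that satisfy the graphoid axioms

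We now drop the assumption that the family contains a precise model.

**Theorem 3.** For a closed family $\mathbf F$, the following are equivalent.

1. Epistemic irrelevance is symmetric in $\mathbf F$.
2. Epistemic irrelevance satisfies direct contraction in $\mathbf F$.
3. Epistemic irrelevance satisfies direct intersection in $\mathbf F$.
4. Epistemic independence satisfies contraction in $\mathbf F$.
5. Epistemic independence satisfies intersection in $\mathbf F$.
6. Weak composition holds in $\mathbf F$.
7. $\mathbf F=\mathbf P_k$ or $\mathbf F=\mathbf S_k$ for some $k\ge1$.

Statement 7 implies statements 1–5 by Theorem 1, and each of those implies statement 6. The remaining implication needs four lemmas.

The first lemma finds the constant $k$ and provides a substitute for a precise randomizing device. It uses no graphoid property and is proved in the Appendix. We write a vector on $\Omega\times[n]$ as $(s_1,\dots,s_n)$, with $s_j\in\mathbb R^\Omega$.

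**Lemma 3.** For each closed family $\mathbf F$ there is $k\ge1$ with the following property. For every $\mathcal M\in\mathbf F$ on $\Omega$ there are members $\mathcal J_n\in\mathbf F$ on $\Omega\times[n]$, $n\ge1$, such that:

**(R1)** $\mathcal J_1=\mathcal M$.

**(R2)** If $(s_1,\dots,s_n)\in\mathcal J_n$ and $t_1,\dots,t_m\in\operatorname{conv}\{s_1,\dots,s_n\}$, then $(t_1,\dots,t_m)\in\mathcal J_m$.

**(R3)** $s_2\le ks_1$ for all $(s_1,s_2)\in\mathcal J_2$, and $(p,kp)\in\mathcal J_2$ for some $p$.

Moreover $\mathbf F$ contains $\mathcal C_n$, the neighbourhood with ratio $k$ of the uniform distribution on $[n]$, for every $n$.

In Lemmas 4–6, $\mathbf F$ is a closed family that satisfies weak composition, and $k$ is fixed as in Lemma 3.

Let $\mathcal B$ be a credal set on two copies of $\Omega$, whose members $(l,u)$ satisfy $l\le u\le kl$. Call a pair *full* if $u=kl$. For an admissible matrix $A$ with columns indexed by $\Omega$, define the credal set
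$$\mathcal M_A=\{q:\ Al\le q\le Au\text{ for some }(l,u)\in\mathcal B\}.$$
It depends continuously on $A$, it is unchanged when $A$ is multiplied by a positive number, and $\pi\mathcal M_A=\mathcal M_{\pi A}$. We call $\mathcal B$ a *box structure* for $\mathcal M$ if it contains a full pair, every $\mathcal M_A$ belongs to $\mathbf F$, and $\mathcal M_{\mathrm{Id}}=\mathcal M$. In that case $A\mathcal B=\{(Al,Au):(l,u)\in\mathcal B\}$ is a box structure for $\mathcal M_A$.

**Lemma 4.** Every $\mathcal M\in\mathbf F$ has a box structure.

*Proof.* Take $\mathcal J_n$ from Lemma 3. Let $\mathcal B$ consist of the pairs with
$$\min_j s_j\le l\le u\le\max_j s_j$$
for some $n$ and some $(s_j)\in\mathcal J_n$. By (R2), $(l,u)\in\mathcal B$ if and only if $l\le u$ and there is a member $(s_\omega,s'_\omega)_{\omega\in\Omega}$ of $\mathcal J_{2|\Omega|}$ with $l(\omega)=s_\omega(\omega)$ and $u(\omega)=s'_\omega(\omega)$. So $\mathcal B$ is convex, and compact after normalization. By (R2) and (R3), its members satisfy $u\le kl$ and it contains $(p,kp)$.

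A *pattern* on $V$ is a list $(\pi_1,\dots,\pi_n)$ of partial maps from $\Omega$ to $V$ whose images cover $V$. It defines the credal set
$$\Big\{\sum_j\pi_js_j:\ (s_j)\in\mathcal J_n\Big\},$$
which is a minor of $\mathcal J_n$. By (R2), this set does not change if we reorder the list, add or delete empty maps, or write the whole list twice.

Suppose that each $\pi_j$ is defined at one point only, and that $A(v,\omega)$ of the maps send $\omega$ to $v$. Then the pattern defines $\mathcal M_A$. Indeed, by (R2) the one coordinate of each $s_j$ that is used can be varied separately over the corresponding interval $[l(\omega),u(\omega)]$. Hence $\mathcal M_A\in\mathbf F$ for integer matrices, and for all admissible matrices by scaling and (F2).

It remains to show that $\mathcal M_{\mathrm{Id}}=\mathcal M$. We may assume $d=|\Omega|\ge2$. Let $W$ and $Y$ take values in $\Omega\times\{0,1\}$. For $S,T\subseteq\Omega$, let $\pi_{S,T}$ send each $\omega$ to the cell
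$$(w,y)=\big((\omega,1_S(\omega)),\,(\omega,1_T(\omega))\big).$$
Consider two lists of $2d+1$ such maps, given by the following pairs $(S,T)$.

- List 0: $(\Omega,\Omega)$; and $(\{\omega\},\emptyset)$ and $(\emptyset,\{\omega\})$ for each $\omega$.
- List 1: $(\{\omega\},\{\omega\})$ for each $\omega$; $(\Omega,\emptyset)$; $(\emptyset,\Omega)$; and $d-1$ copies of $(\emptyset,\emptyset)$.

For each cell $((\omega,i),(\omega',j))$ with $\omega\ne\omega'$, append to both lists a map that is defined only at $\omega$ and sends it to that cell. Define a pattern for $(X,W,Y)$, with $X$ binary, by using list $x$ for the cells with $X=x$. We check (T1) and (T2) for the resulting member of $\mathbf F$.

For each $\omega$, in either list, the pair $(1_S(\omega),1_T(\omega))$ equals each of $(1,1)$, $(1,0)$, $(0,1)$ once and equals $(0,0)$ otherwise. So each cell $(w,y)$ receives a single point of $\Omega$, equally often from both lists. By (R2) and (R3), the odds of $X$ lie in $[1/k,k]$, both in each cell and overall. The bounds are attained by taking $s_j=p$ on one list and $s_j=kp$ on the other. This proves (T1).

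The sets $S$ occur with the same multiplicities in both lists, so the two lists induce the same pattern for $W$, up to order. The same holds for $Y$. If we fix $w$ or $y$, each map is left defined at one point at most, and the counts agree by the preceding paragraph. So again the two lists induce the same pattern. In each case, not conditioning on $X$ writes that pattern twice. This proves (T2).

By weak composition, the two lists define the same credal set for $(W,Y)$. Condition on the cells $((\omega,1),(\omega,1))$, $\omega\in\Omega$. List 0 leaves only the identity map, which defines $\mathcal J_1=\mathcal M$. List 1 leaves one single-point map for each $\omega$, which defines $\mathcal M_{\mathrm{Id}}$. □

Given a box structure and non-zero row vectors $a,b\ge0$, put
$$\phi(a,b)=\max_{(l,u)\in\mathcal B}\frac{au}{bl}.$$
If $a$ and $b$ occupy two rows of $A$, this is the largest ratio of the corresponding coordinates in $\mathcal M_A$.

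**Lemma 5.** The credal sets $\mathcal M_A$ do not depend on the box structure chosen for $\mathcal M$.

*Proof.* First fix any box structure, with a full pair $(p,kp)$. Call $a$ and $a'$ *twins* if $\phi(a,a')\le k$ and $\phi(a',a)\le k$. Every row is its own twin, and sums of twin pairs are twin pairs. Twins satisfy $ap=a'p$. Hence a matrix with $n$ rows that are pairwise twins defines $\mathcal C_n$: no ratio exceeds $k$, and the full pair supplies all of $\mathcal C_n$.

We claim that replacing a row of $A$ by a twin does not change $\mathcal M_A$. Let $A$ have rows $a,b_1,\dots,b_r$, and let $a'$ be a twin of $a$. For $x\in\{0,1\}$ and $w,y\in[r+2]$, give the cell $(x,w,y)$ the row
$$\begin{cases}a'&\text{if }w,y\le2\text{ and }x+w+y\text{ is odd},\\ b_{w-2}&\text{if }w,y\ge3,\\ a&\text{otherwise.}\end{cases}$$
This matrix defines a member of $\mathbf F$. The two rows for each $(w,y)$ are twins, and so are their totals, which gives (T1).

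The marginal matrices for $W$ and for $Y$ do not depend on $x$. Neither do the matrices obtained by fixing $w\ge3$ or fixing $y\ge3$. If we fix $w\le2$ or $y\le2$, the rows are pairwise twins, both for each $x$ and after summing over $x$, so all three credal sets are $\mathcal C_{r+2}$. This gives (T2).

By weak composition the credal set for $(W,Y)$ does not depend on $x$. Conditioning on the cells $(1,1),(3,3),\dots,(r+2,r+2)$ proves the claim.

Now take two box structures for $\mathcal M$, defining $\mathcal M_A$ and $\mathcal M'_A$. Let $E$ have rows indexed by $\Omega\times[n]$, the row $(\omega,i)$ being the indicator of $\omega$. Both $\mathcal M_E$ and $\mathcal M'_E$ have marginal $\mathcal M$ on $\Omega$. By (F3) they are the two marginals of some $\mathcal G\in\mathbf F$ on $\Omega\times[n]\times[n]$. Choose a box structure for $\mathcal G$.

Let $a_{\omega i}$ be the indicator of $\{\omega\}\times\{i\}\times[n]$, and let $a_\omega=\sum_ia_{\omega i}$. The rows $a_{\omega i}$ define the marginal $\mathcal M_E$, in which coordinates $(\omega,i)$ and $(\omega,j)$ have ratio at most $k$. So $a_{\omega i}$ and $a_{\omega j}$ are twins. Summing over $j$ shows that $a_{\omega i}$ and $a_\omega/n$ are twins.

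By the claim, $\mathcal M_E$ is the credal set defined by the matrix whose row $(\omega,i)$ is $a_\omega/n$. The same argument, applied to the second index, gives the same matrix for $\mathcal M'_E$. Thus $\mathcal M_E=\mathcal M'_E$. Every admissible integer matrix has the form $\pi E$ for some $n$, and scaling and continuity finish the proof. □

**Lemma 6.** Let $\mathcal B$ be a box structure for $\mathcal M$, and let $\mathcal K=\{p:(p,kp)\in\mathcal B\}$. Then $\mathcal M=B_k(\mathcal K)$.

*Proof.* A function $f$ that takes both signs has non-negative expectation throughout $\mathcal M$ if and only if $\phi(f^-,f^+)\le1$. It therefore suffices to prove that
$$\phi(a,b)=k\max_{p\in\mathcal K}\frac{ap}{bp}.\tag{1}$$
The inequality $\ge$ is clear, and both sides are continuous in $(a,b)$.

If a matrix $D$ is strictly positive, then $(Dl,Du)$ is full only if $(l,u)$ is full. By passing to $D\mathcal B$, where $D$ has strictly positive rows $a$ and $b$, we see that it is enough to prove (1) when $|\Omega|=2$. Assume this from now on.

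*Reflections.* Let $c_1,c_2$ be linearly independent, strictly positive rows. Rescale $c_2$ so that $\phi(c_1,c_2)=\phi(c_2,c_1)$. Let $D$ have these two rows, and define the matrix $R$ by $c_1R=c_2$ and $c_2R=c_1$. Then $R^2=\mathrm{Id}$ and $\det R=-1$.

A credal set on two outcomes is determined by its two largest ratios, so $\mathcal M_D=\mathcal M_{DR}$. Both $D\mathcal B$ and $DR\mathcal B$ are box structures for this set. By Lemma 5, $\mathcal M_{AD}=\mathcal M_{ADR}$ for every admissible $A$. Matrices $A$ with two rows give
$$\phi(aR,bR)=\phi(a,b)\quad\text{for non-zero }a,b\text{ in the cone spanned by }c_1,c_2.\tag{2}$$
If $A$ consists of two copies of the identity, then $(q,kq)\in\mathcal M_{AD}$ if and only if $q\in D\mathcal K$, because $Dl\le q$ and $kq\le Du\le kDl$ force equality throughout. The same holds for $DR$. Since $D$ is invertible,
$$R\mathcal K=\mathcal K,\tag{3}$$
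where $\mathcal K$ is regarded as a cone.

*Composing two reflections.* On pairs of strictly positive rows, $\phi$ is locally Lipschitz. By Rademacher's theorem it is differentiable on a dense set, so it suffices to prove (1) at a point $(a,b)$ of differentiability.

Choose $c_1,c_2$ with $a$ and $b$ in the interior of their cone, and let $R$ be the reflection. Let $R'$ be the reflection for $c_1,c_2'$, where $c_2'$ is close to $c_2$ but not proportional to it. Then $R'\ne R$, and $R'\to R$ as $c_2'\to c_2$. So, for $c_2'$ close enough, $T=RR'$ is close to the identity, has determinant one, and is not a scalar matrix. Applying (2) twice gives
$$\phi(a'T,b'T)=\phi(a',b')=\phi(a'T^{-1},b'T^{-1})\tag{4}$$
for all $(a',b')$ near $(a,b)$.

Let $(l,u)\in\mathcal B$ attain $\lambda=\phi(a,b)$. The linear form $(a',b')\mapsto\lambda b'l-a'u$ vanishes at $(a,b)$. By (4) it is non-negative at $(aT,bT)$ and at $(aT^{-1},bT^{-1})$. Since $T+T^{-1}=(\operatorname{tr}T)\,\mathrm{Id}$, it vanishes at both. Hence the two smooth functions
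$$\frac{a'u}{b'l}\qquad\text{and}\qquad\frac{a'Tu}{b'Tl}$$
are at most $\phi(a',b')$ near $(a,b)$, with equality at $(a,b)$. As $\phi$ is differentiable there, their gradients agree. The gradients in $b'$ give
$$\frac{l}{bl}=\frac{Tl}{bTl},$$
so $l$ is an eigenvector of $T$.

We show that $l\in\mathcal K$. By (3), $T\mathcal K=\mathcal K$. If $\mathcal K$ has two extreme rays, $T$ preserves each of them, because $\det T>0$. A non-scalar $2\times2$ matrix has no further eigendirection. If $\mathcal K$ is a single ray, the involutions $R$ and $R'$ fix it pointwise. Then both eigenvalues of $T$ equal one, and this ray spans its only eigendirection.

In either case $l\in\mathcal K$. Now $\lambda=au/bl\le k\,al/bl$ proves (1). □

*Proof of Theorem 3.* Assume statement 6, and let $\mathbf F'=\{\mathcal K:B_k(\mathcal K)\in\mathbf F\}$. By Lemmas 4 and 6, $\mathbf F=\{B_k(\mathcal K):\mathcal K\in\mathbf F'\}$. By Lemma 2, $\mathbf F'$ inherits (F1), (F2), (F3) and weak composition from $\mathbf F$. It contains a precise fair coin, because $\mathcal C_2\in\mathbf F$. It does not contain the credal set of Example 1 below. By Theorem 2, $\mathbf F'$ is $\mathbf P_1$ or $\mathbf S_1$. □

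**Corollary 1.** Let $\mathcal M$ belong to a closed family that satisfies any of the statements in Theorem 3.

1. The irrelevance statements that hold among groups of variables $X_1,\dots,X_n$ in $\mathcal M$ are exactly the stochastic independence statements that hold among some variables $\tilde X_1,\dots,\tilde X_n$ under one strictly positive distribution.
2. Suppose that $\mathcal M$ is defined on a product space indexed by the vertices of an undirected graph. Then the pairwise and global Markov properties for epistemic independence are equivalent. They hold if and only if $\mathcal M=B_k([P,Q])$, where $P$ and $Q$ factorize over the cliques of the graph.

*Proof.* Write $\mathcal M=B_k([P,Q])$ and use Theorem 1. For part 1 take $P\times Q$ on $\Omega\times\Omega$, with $\tilde X_i(\omega,\omega')=(X_i(\omega),X_i(\omega'))$. For part 2 apply to $P$ and $Q$ the Hammersley–Clifford theorem, which says that the two Markov properties and clique factorization are equivalent for a strictly positive distribution [11, section 3.2]. □

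## 7. Examples

The examples in this section make three points.

- Weak composition can fail in a credal set with three extreme points (Example 1).
- The usual products of imprecise binary marginals lie outside every closed family that satisfies the axioms (Example 2).
- Neither (F3) nor (F2) can be omitted from Theorem 3 (Examples 3 and 4).

**Example 1.** Let $W,X,Y$ take values $\pm1$, and let $\mathcal M$ be the convex hull of
$$P_\pm=\tfrac18\left(1\pm\tfrac w2\right)\left(1\pm\tfrac x2\right)\left(1\pm\tfrac y2\right),\qquad P_0=\tfrac18\left(1+\tfrac{wxy}2\right).$$
Condition one variable on none, one or both of the others. Its mean is $\pm1/2$ under $P_\pm$, and lies in $[-1/2,1/2]$ under $P_0$. Its credal set is therefore always the same, and the premises of weak composition hold. But $\underline E[WY]=0$, whereas $\underline E[WY|X=-1]=-1/2$.

**Example 2.** Two coins each have probability of heads in $[1/3,2/3]$. For any $k\in[1,2]$ this marginal is $B_k([P,Q])$, where $P$ and $Q$ give odds $k/2$ and $2/k$ on heads. One independent product in $\mathbf S_k$ is $B_k([P\times P,Q\times Q])$.

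When $k>1$, a member of $\mathbf S_k$ on $n$ outcomes has at least $n(n-1)$ facets. Indeed, each ratio $q(\omega)/q(\omega')$ can be held at its maximum while the other coordinates vary separately. Members of $\mathbf S_1$ have dimension at most one. The strong product and the independent natural extension [8] of two imprecise binary marginals are three-dimensional polytopes with at most eight facets, so they lie in no $\mathbf S_k$. Neither does a non-degenerate triangle on three outcomes. A closed family that contains any one of these sets violates all five properties.

**Example 3.** The linear-vacuous mixtures $\{(1-\varepsilon)P+\varepsilon Q:Q\text{ arbitrary}\}$, with $P$ strictly positive and $0\le\varepsilon<1$, satisfy (F1) and (F2). Conditioning on an event $B$ replaces $\varepsilon$ by $\varepsilon/((1-\varepsilon)P(B)+\varepsilon)$. For $\varepsilon>0$ this number increases strictly when $B$ shrinks. In that case $(Y\text{ IR }X|Z)$ holds if and only if, for each $z$, one of $X$ and $Y$ is constant on $\{Z=z\}$. So irrelevance is symmetric throughout the family, although the family contains triangles.

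**Example 4.** Fix algebraically independent positive numbers $\theta_1,\theta_2,\theta_3$. Consider vectors $P_t$ of rational functions in $\mathbb Q(t)$ that sum to one and are positive at each $\theta_i$. Take the family of all sets $\operatorname{conv}\{P_{\theta_1},P_{\theta_2},P_{\theta_3}\}$. It satisfies (F1), and $P_t\propto(1,t,t^2)$ gives a triangle.

Suppose that $(Y\text{ IR }X|Z)$. For each $z$, Lemma 1 gives $P_t(X|y,z)=P_t(X|z)$ at some $t=\theta_i$, and hence identically in $t$. Conversely these identities imply irrelevance. So all the graphoid axioms hold.

If two members have the same marginal for $Z$, a common extreme point gives $P_{\theta_i}(Z)=P'_{\theta_j}(Z)$ for some $i,j$. Algebraic independence implies that $P_t(Z)=P'_t(Z)$ identically. Then $P_t(x,z)P'_t(y|z)$ verifies (F3). Only (F2) fails.

## 8. Conclusion

For closed families of positive credal sets, the graphoid axioms do not force precision, but they allow only two forms of imprecision. One is indecision between two distributions. The other is a bounded distortion of odds, with the same bound for every model in the family. The violations found in [3] cannot be avoided by any other choice of closed family. Nor can contraction or intersection for independence be kept without symmetry of irrelevance.

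Three questions remain.

- We have not treated zero lower probabilities.
- We do not know whether Theorem 3 remains true when (F3) is required only for constant $Z$.
- Reverse intersection, which also fails in general, follows from the statements of Theorem 3. For closed families that contain a precise model on at least two outcomes it is equivalent to them, by Theorem 2 and [3, Example 4]. We do not know whether it is equivalent to them in every closed family.

## Appendix. Proof of Lemma 3

The use of Ramsey's theorem below is the spreading-model construction of Brunel and Sucheston [1]. The idea of averaging such a model until a one-parameter family emerges is suggested by Krivine's theorem [10].

*Bounded ratios.* By (F1), $\mathbf F$ contains a credal set for a binary variable. Form models for $(Y_1,\dots,Y_N)$ by repeatedly taking an independent product with a new copy of it. By induction, each $Y_i$ has the original credal set conditional on all the others. So every outcome with exactly one head has probability within a fixed factor of the outcome with none. Conditioning on exactly one head gives $\mathcal L_N\in\mathbf F$ on $[N]$, with ratios $q(i)/q(j)$ bounded independently of $N$.

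Take any sequence $\mathcal L_N\in\mathbf F$ with this property. Let $\mathcal G_N\in\mathbf F$ be an independent product of $\mathcal M$ and $\mathcal L_N$. Ratios of coordinates in $\mathcal G_N$ are again bounded independently of $N$.

*Passing to subsets.* For $S\subseteq[N]$ of size $n$, let $\mathcal G_N|S$ be the credal set on $\Omega\times[n]$ obtained by conditioning the index on $S$ and renumbering in increasing order. For fixed $n$ these lie in a compact space of credal sets, which we partition into finitely many parts of diameter less than $1/r$.

Apply Ramsey's theorem for $n=1,\dots,r$. For large $N$ it gives a set $T\subseteq[N]$ of size $r$ such that $\mathcal G_N|S$ and $\mathcal G_N|S'$ are within $1/r$ whenever $S,S'\subseteq T$ have equal size. Letting $r\to\infty$ along a diagonal subsequence gives limits $\mathcal H_n\in\mathbf F$, with the same bound on ratios, such that
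$$\mathcal H_n|S=\mathcal H_{|S|}\quad\text{for all non-empty }S\subseteq[n].\tag{5}$$

*Averaging.* Let $\mathcal J_n$ consist of those $(s_1,\dots,s_n)$ such that, for every $h$, every word of length $h$ in the letters $s_1,\dots,s_n$ belongs to $\mathcal H_h$. This set is closed and convex. Property (R2) holds, because a word in convex combinations of the letters is a convex combination of words.

Let $\mathcal A_m$ be the minor of $\mathcal H_{nm}$ obtained by reducing the index modulo $n$. Periodic words show that $\mathcal J_n\subseteq\mathcal A_m$. Conversely, let $t$ be a limit of normalized vectors $t^{(m)}\in\mathcal A_m$ along a subsequence $m\to\infty$. Write $t^{(m)}=r_1+\dots+r_m$, where $(r_1,\dots,r_m)\in\mathcal H_{nm}$ and each $r_i$ is a block of $n$ vectors. The bound on ratios gives $r_i=O(1/m)$, uniformly in $i$.

Fix $h$. By (5) and convexity,
$$\sum_{i=1}^{m-h+1}(r_i,\dots,r_{i+h-1})\in\mathcal H_{nh}.$$
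Each of the $h$ blocks of this sum is $t^{(m)}+O(h/m)$. So the $h$-fold repetition of $t$ belongs to $\mathcal H_{nh}$. Every word of length $h$ in the letters of $t$ is a subsequence of this repetition, so $t\in\mathcal J_n$ by (5). It follows that $\mathcal J_n$ is non-empty and $\mathcal A_m\to\mathcal J_n$. Hence $\mathcal J_n\in\mathbf F$.

Every step has applied a partial map to the index or taken a limit. By Lemma 1 and continuity of minors, $\mathcal J_n$ is still an independent product, with first marginal $\mathcal M$. This gives (R1).

*The constant.* First carry out the construction with $|\Omega|=1$, and let $k$ be the largest value of $s_2/s_1$ in the resulting $\mathcal J_2$. By (R2), $k\ge1$, the set $\mathcal J_n$ contains $[1,k]^n$, and no ratio in it exceeds $k$. Thus $\mathcal J_n=\mathcal C_n$, and $\mathcal C_n\in\mathbf F$.

For general $\mathcal M$, carry out the construction with $\mathcal L_N=\mathcal C_N$. By Lemma 2 the marginal of the index in $\mathcal J_2$ is $\mathcal C_2$. By independence, so is its credal set conditional on each $\omega$. Therefore $s_2\le ks_1$ throughout $\mathcal J_2$. Some member has $\sum_\omega s_2(\omega)=k\sum_\omega s_1(\omega)$, and for that member $s_2=ks_1$. This gives (R3). □
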